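# Extrapolation Without Identifiability Under Additive Latent Shifts: Singles, Pairs, and Triples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which experiments are needed to predict unseen combinations of perturbations that add as shifts of a Gaussian latent variable. Existing guarantees first identify the latent variable, and so require an essentially injective decoder. We allow every decoder, however noisy or lossy, and leave the shifts unknown. For $n$ cells and $K$ perturbations whose effects are spread out in a latent space of fixed dimension, the minimax error has three regimes. Single perturbations do not permit consistent extrapolation, and the additive baseline is then optimal up to a constant. Pairs do permit it, by a rigidity theorem for Gaussian convolutions, but error $\eta$ requires $\exp(\Omega(1/\eta))$ cells. Adding polylogarithmically many triples brings the minimax error down to $\sqrt{K/n}\,n^{o(1)}$, which convex programming attains. The lower bounds persist for smooth invertible decoders, even though such models are identifiable from single perturbations.

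## 1 Introduction

An experiment can test only a few of the combinations in a perturbation library, and predicting the others takes a structural assumption. A popular one is that perturbations add in a hidden space, of which we see a nonlinear readout [2, 3].

**Motivating example.** A genetic screen applies one or two perturbations to each cell and sequences its RNA [4]. The counts are a lossy and random function of the cell's state. Von Kügelgen et al. [1] accordingly formulate the additive latent shift model with a stochastic decoder. Their guarantee, however, concerns a deterministic diffeomorphic decoder and exactly known training distributions. In that setting, single perturbations determine all combinations.

In practice, nonlinear models struggle to beat additive predictions [1, 5], and [1] names noise and finite-sample extrapolation of the decoder as obstacles. What does the assumption deliver once noise and sampling are taken into account, and from which experiments?

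**Overview and main contributions.** We pose this as a minimax problem (§2) for the model with an unrestricted decoder (§3). The answer depends sharply on how many perturbations a training cell may receive (Thm. 4.1).

| Training combinations | Minimax error on larger combinations |
|---|---|
| Singles | bounded away from zero |
| Up to pairs | tends to zero, but is at least $c/\log n$ |
| Up to triples | $\sqrt{K/n}\;n^{o(1)}$ |

Consistency from pairs rests on the rigidity of a functional equation (Thm. 4.4). The rate from triples follows from a deterministic error bound (Thm. 4.8) for a method that never estimates a latent variable, a shift, or a decoder (§5).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B_R$ for the closed centered ball of radius $R$ in $\mathbb R^d$, and $\varphi$ for the standard Gaussian density. Positive constants $c,C$ may change from line to line.

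## 2 Problem setting: Extrapolation from low-order screens

**Observables.** A combination is a set $S\subseteq[K]=\{1,\dots,K\}$, and its *order* is $|S|$. A cell receiving $S$ yields an observation in $\mathbb R^D$ with law $P_S$.

**Data.** A *screen of order $r$ and size $n$* selects combinations $S_1,\dots,S_n$ of order at most $r$ and observes one fresh draw from each $P_{S_i}$. The selection may be randomized and adaptive.

**Task.** We predict $P_S$ for all $|S|\le s$. Error is measured by the maximum mean discrepancy
$$\|\nu\|=\sup_{\psi\in\Psi}\Big|\int\psi\,d\nu\Big|,$$
where $\Psi$ is the unit ball of the Hilbert space of a continuous, nonconstant reproducing kernel bounded by one. Thus $|\psi|\le1$ for $\psi\in\Psi$. Predictions may be signed measures. Replacing one by a nearly closest probability measure at most doubles the error, up to an arbitrarily small term.

## 3 Model: Additive latent shifts behind an arbitrary decoder

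Following [1], perturbation $k$ has an unknown effect $w_k\in\mathbb R^d$, and a cell receiving $S$ yields
$$X=f(Z+w_S,\varepsilon),\qquad w_S=\sum_{k\in S}w_k,\qquad Z\sim\mathcal N(0,I_d).$$
The noise $\varepsilon$ is independent of $Z$, and **$f$ is any measurable function**. Let $Q(u)$ be the law of $f(Z+u,\varepsilon)$, so that $P_S=Q(w_S)$.

This covers every basal state $V+\Sigma^{1/2}Z$ with $\Sigma\succ0$ and arbitrary independent $V$: absorb $V$ into $\varepsilon$ and $\Sigma^{1/2}$ into $f$. Finite mixtures of nondegenerate Gaussians are an example. Latent directions that no perturbation moves can be absorbed too.

**Effects.** Let $\mathcal P$ be the set of distributions on $\mathbb B_R$ whose density is at most $\Lambda$ times the uniform density. For minimax statements, the $w_k$ are i.i.d. from an unknown $\mu\in\mathcal P$. Define
$$\mathcal R_r(n,K)=\inf\ \sup_{f,\ \mu\in\mathcal P}\ \mathbb E\max_{|S|\le s}\|\widehat P_S-P_S\|.$$
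The infimum runs over screens of order $r$ and size $n$, and over estimators. The expectation includes the effects.

## 4 Theoretical results

Proofs are in Appx. A.

### 4.1 Minimax rates

**Theorem 4.1 (Singles, pairs, and triples).** *Fix $D\ge d\ge2$, $R>0$, $\Lambda>1$, $s\ge4$, and the kernel. There are $c,C,n_0>0$ such that the following hold for $n\ge n_0$ and $K\ge s$.*

*(i)* **[singles]** $\mathcal R_1(n,K)\ge c$.

*(ii)* **[pairs]** *$\mathcal R_2(n,K)\ge c/\log n$. Nevertheless, $\mathcal R_2(n,K)\to0$ whenever $K\to\infty$ and $K\log K/n\to0$.*

*(iii)* **[triples]** *If $r\ge3$ and $(\log n)^d\le K\le n$, then*
$$c\sqrt{\frac K{rn}}\ \le\ \mathcal R_r(n,K)\ \le\ \sqrt{\frac Kn}\,\exp\Big(\frac{C\log n}{\log\log n}\Big).$$
*Moreover, $\mathcal R_3(n,K)\ge n^{-1/2}\exp(c\log n/\log\log n)$.*

*All these statements remain true if the supremum is restricted to deterministic decoders that are $C^\infty$ embeddings of $\mathbb R^d$ into $\mathbb R^D$.*

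The upper bound in (iii) uses $O(K(\log n)^d)$ pairs and only $O((\log n)^{3d})$ triples. For polylogarithmic $K$, part (iii) gives $\mathcal R_3=n^{-1/2}\exp(\Theta(\log n/\log\log n))$.

**Remark 4.2 (Identifiability does not improve the rates).** For $K\ge d$, smooth embeddings almost surely satisfy the assumptions of [1], so the exact control and single-perturbation distributions determine every $P_S$. By (i), this yields no uniform finite-sample guarantee. Such a guarantee needs quantitative restrictions on the decoder or higher-order training data.

Write $\bar P_S$ for the empirical distribution of the cells that received $S$.

**Proposition 4.3 (Optimality of the additive baseline).** *For every $n$, we have $\mathcal R_1(n,K)\ge c\min(R^2,1)$, where $c$ depends only on $d$, $\Lambda$, and the kernel. For $n>K$ and equal allocation of cells, the prediction $\bar P_\emptyset+\sum_{k\in S}(\bar P_{\{k\}}-\bar P_\emptyset)$ has risk at most $s^2R^2+Cs\sqrt{K\log K/n}$.*

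### 4.2 From pairs to all combinations

The next theorem describes an infinitely large library. A point $(u,\tilde u)\in\Gamma$ lists the effects that two competing models assign to the same perturbation.

**Theorem 4.4 (Pairs determine all combinations).** *Let $Q,\widetilde Q$ arise from arbitrary decoders with latent dimensions $d,\tilde d$. Let $\Gamma\subset\mathbb R^d\times\mathbb R^{\tilde d}$ be compact and contain $(0,0)$, and suppose both of its projections have positive Lebesgue measure. If*
$$Q(u+v)=\widetilde Q(\tilde u+\tilde v)\qquad\text{for all }(u,\tilde u),(v,\tilde v)\in\Gamma,$$
*then $Q(\sum_iv_i)=\widetilde Q(\sum_i\tilde v_i)$ for every finite sequence of points $(v_i,\tilde v_i)\in\Gamma$.*

No genericity is assumed. Analyticity alone would not suffice, as the following example shows.

**Example 4.5 (Why pairs are slow).** For $\sigma>R$, put $h(t)=2\sigma(e^{t/\sigma}-1-t/\sigma)$ and
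$$\theta(u)=u_2+u_1^2/\sigma,\qquad \tilde\theta(u)=u_2+h(u_1).$$
Define $\tilde u=\gamma(u)$ by changing the first two coordinates:
$$\tilde u_1=\sigma\log(1+u_1/\sigma),\qquad \tilde u_2=\theta(u)-h(\tilde u_1).$$
Since $e^{\tilde u_1/\sigma}=1+u_1/\sigma$, expanding the product gives
$$\tilde\theta(\tilde u+\tilde v+\tilde w)=\theta(u+v+w)+2u_1v_1w_1/\sigma^2.\tag{4.1}$$
So $\sin\theta$ and $\sin\tilde\theta$ agree on singles and pairs, but not on triples. Decoders cannot produce these responses exactly. They can produce a fixed multiple of them with error $e^{-c\sigma^2}$, which $n$ cells cannot detect when $\sigma^2\asymp\log n$.

### 4.3 Stable extrapolation from triples

**Definition 4.6 (Diversity of degree $N$).** A set $A\subseteq[K]$ is *$(N,L)$-diverse* if every real polynomial $p$ of degree at most $N$ satisfies
$$\sup_{\mathbb B_R}|p|\le L\max_{a\in A}|p(w_a)|.$$

Degree one asks that the effects affinely span $\mathbb R^d$, which corresponds to the sufficient diversity condition of [1].

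**Proposition 4.7 (Random effects are diverse).** *There is an absolute constant $C$ such that, for $\mu\in\mathcal P$, any fixed set of at least $C\big(\binom{N+d}d+\log(1/\delta)\big)$ perturbations is $(N,(8d\Lambda)^N)$-diverse with probability at least $1-\delta$.*

Choose disjoint *panels* $A,B,T\subseteq[K]$. Let the design $\mathcal D$ consist of all subsets of $A\cup B\cup T$ of order at most three, together with all pairs that meet $T$.

**Theorem 4.8 (Error bound).** *Suppose all $w_k\in\mathbb B_R$ and each panel is $(N,L)$-diverse. Suppose $\|\bar P_S-P_S\|\le\eta$ for all $S\in\mathcal D$. Set $M=L(2s)^{N+1}$. For every decoder, the method of §5 satisfies*
$$\max_{|S|\le s}\|\widehat P_S-P_S\|\le20(s+1)M^3\Big(\eta+\frac{R^{N+1}}{\sqrt{(N+1)!}}\Big).$$
*Here the $\bar P_S$ may be any estimates, and $\Psi$ may be any class of measurable functions bounded by one. In particular, total variation is allowed.*

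**Remark 4.9 (Fitted models extrapolate).** Suppose two models satisfy these hypotheses on the effects and agree within $\eta$ on $\mathcal D$. Feeding the first model's distributions to the method shows that they agree within twice the bound for all $|S|\le s$. Their latent variables need not be related.

**Remark 4.10 (Distant test shifts).** Take $K=\lceil(\log n)^d\rceil$ and $s=\lfloor(\log n)^\alpha\rfloor$ with $0<\alpha<1/6$. The parameter choices of Appx. A.4 give risk at most $n^{-1/2+3\alpha+o(1)}$. The test shifts may therefore move arbitrarily far from all training shifts.

## 5 Estimation method: Chained panel regression

We abbreviate $\bar P_{\{a,b,t\}}$ to $\bar P_{abt}$, and similarly for smaller sets.

**Representing a perturbation.** Put $T_k=T$ if $k\notin T$, and $T_k=A$ otherwise. Choose $\beta^k\in\mathbb R^B$ with $\|\beta^k\|_1\le M$ to minimize
$$\max_{t\in T_k}\Big\|\bar P_{kt}-\sum_{b}\beta^k_b\bar P_{bt}\Big\|.$$
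This finds a signed mixture of panel members that interacts with the perturbations in $T_k$ as $k$ does.

**Composing perturbations.** For $S=\{k_1,\dots,k_\ell\}$, choose $\alpha^0,\dots,\alpha^\ell\in\mathbb R^A$ jointly, subject to $\|\alpha^j\|_1\le M$. Minimize the largest of
$$\Big\|\bar P_t-\sum_a\alpha_a^0\bar P_{at}\Big\|,\qquad \Big\|\sum_{a,b}\alpha_a^{j-1}\beta_b^{k_j}\bar P_{abt}-\sum_a\alpha^j_a\bar P_{at}\Big\|$$
over $t\in T$ and $j\in[\ell]$. The vector $\alpha^j$ represents the first $j$ perturbations together.

**Prediction.** Output $\widehat P_S=\sum_a\alpha_a^\ell\bar P_a$.

For the maximum mean discrepancy, both steps are second-order cone programs whose coefficients come from kernel evaluations on the cells.

## 6 Related work

**Extrapolation through identifiability.** The closest work is [1], from which we take the model and the question. Saengkyongam et al. [6] assume injective mixing and an open set of training actions. Zhang et al. [7] treat soft interventions under polynomial mixing. Yi et al. [8] unify several such results for decoders consisting of an embedding followed by a shared injective noise kernel, as in the additive noise reduction of [9]. In our class, no such factorization need exist.

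**Synthetic interventions and spectral learning.** Our first step resembles synthetic interventions [10]. Their combinatorial extension assumes low rank and sparsity [11]. The idea that pairs supply coordinates and triples supply composition comes from spectral learning of hidden Markov models and weighted automata [12, 13]. Here the rank can be infinite and singular values arbitrarily small. The $\ell_1$ constraints take the place of a conditioning assumption.

**Analytic extrapolation.** Balancing polynomial truncation against noise amplification is standard when sampling locations are known [14], and Defn. 4.6 is a norming-set condition [15]. Our locations $w_k$ are unknown.

**Tube realizations.** Thm. 4.4 is related to the uniqueness of tube realizations in CR geometry, which Fels and Kaup [16] study through Lie algebras of vector fields. Ex. 4.5 adapts the quadratic and exponential tube realizations of the sphere [17]. Our rigidity proof shows that Gaussian smoothing of bounded functions excludes this kind of ambiguity.

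## 7 Discussion, limitations, and future work

**Interpretation of results.** Additive latent shifts support extrapolation without any assumption on the decoder. A small panel of triples reduces the worst-case number of cells from at least exponential to nearly quadratic in the inverse error. Particular decoders can be easier than the worst case, and we report no experiments.

**Dimension and diversity.** We keep $d$ fixed, and the required panels grow quickly with it. Effects confined to a few coordinate axes violate our diversity assumptions.

**The rate from pairs.** Our consistency proof uses compactness. It gives neither an explicit upper rate nor an efficient algorithm, and we do not know whether $1/\log n$ is attained.

## References

[1] J. von Kügelgen, J. Ketterer, M. Vollenweider, M. Scholkemper, X. Shen, N. Meinshausen, J. Peters. Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522.

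[2] M. Lotfollahi et al. Predicting cellular responses to complex perturbations in high-throughput screens. *Mol. Syst. Biol.*, 2023.

[3] M. Bereket, T. Karaletsos. Modelling cellular perturbations with the sparse additive mechanism shift variational autoencoder. *NeurIPS*, 2023.

[4] T. Norman et al. Exploring genetic interaction manifolds constructed from rich single-cell phenotypes. *Science*, 2019.

[5] C. Ahlmann-Eltze, W. Huber, S. Anders. Deep-learning-based gene perturbation effect prediction does not yet outperform simple linear baselines. *Nat. Methods*, 2025.

[6] S. Saengkyongam, E. Rosenfeld, P. Ravikumar, N. Pfister, J. Peters. Identifying representations for intervention extrapolation. *ICLR*, 2024.

[7] J. Zhang et al. Identifiability guarantees for causal disentanglement from soft interventions. *NeurIPS*, 2023.

[8] S. Yi, Y. Lu, C. Squires, P. Ravikumar. Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509.

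[9] I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

[10] C. Squires, D. Shen, A. Agarwal, D. Shah, C. Uhler. Causal imputation via synthetic interventions. *CLeaR*, 2022.

[11] A. Agarwal, A. Agarwal, S. Vijaykumar. Synthetic combinations: A causal inference framework for combinatorial interventions. *NeurIPS*, 2023.

[12] D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 2012.

[13] B. Balle, X. Carreras, F. Luque, A. Quattoni. Spectral learning of weighted automata. *Mach. Learn.*, 2014.

[14] D. Batenkov, L. Demanet, H. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 2019.

[15] K. Jetter, J. Stöckler, J. Ward. Error estimates for scattered data interpolation on spheres. *Math. Comp.*, 1999.

[16] G. Fels, W. Kaup. Local tube realizations of CR-manifolds and maximal abelian subalgebras. arXiv:0810.2019.

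[17] J. Dadok, P. Yang. Automorphisms of tube domains and spherical hypersurfaces. *Amer. J. Math.*, 1985.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[19] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.

[20] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

## Appendix A: Proofs

### A.1 Preliminaries

For bounded measurable $g:\mathbb R^d\to\mathbb R$, call $F=g*\varphi$ its *smoothing*. If $|\psi|\le1$, then $u\mapsto\int\psi\,dQ(u)$ is the smoothing of $g(z)=\mathbb E\psi(f(z,\varepsilon))$, and $|g|\le1$.

Write $x\cdot y=\sum_i x_iy_i$, also for complex vectors, and $\partial_x=x\cdot\nabla$. The $j$th Hermite polynomial has Gaussian second moment $j!$, so
$$|\partial_\xi^jF(u)|\le\sqrt{j!}\,|\xi|^j\|g\|_\infty\qquad(u,\xi\in\mathbb R^d).\tag{A.1}$$
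The convolution formula extends $F$ to an entire function with
$$F(\bar z)=\overline{F(z)},\qquad|F(z)|\le\|g\|_\infty e^{|\operatorname{Im}z|^2/2}\qquad(z\in\mathbb C^d).\tag{A.2}$$

With $q$ cells, $\|\bar P_S-P_S\|$ has mean at most $q^{-1/2}$, and changing one cell changes it by at most $2/q$. By the bounded differences inequality, equal allocation over any design with $|\mathcal D|\le n$ gives
$$\mathbb E\max_{S\in\mathcal D}\|\bar P_S-P_S\|\le C\sqrt{|\mathcal D|\log(2|\mathcal D|)/n}.\tag{A.3}$$

### A.2 Proof of Thm. 4.4

Call a smoothing $F$ *reduced* if $\partial_\xi F\equiv0$ with $\xi\in\mathbb R^d$ forces $\xi=0$. Taking real and imaginary parts extends this to complex $\xi$. An analytic function on a connected open subset of $\mathbb R^d$ is zero if it vanishes on a set of positive measure. Hence:

$(*)$ If $F$ is reduced, $E\subset\mathbb R^d$ has positive measure, and $u\in\mathbb C^d$, then $\{\nabla F(u+v):v\in E\}$ spans $\mathbb C^d$.

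**Lemma A.1.** *Let $F$ be reduced and let $x,y,\lambda\in\mathbb C^d$ with $\lambda\ne0$. If $\partial_yF=-e^{\lambda\cdot z}\partial_xF$, then $x=y=0$.*

*Proof.* It suffices to show $y=0$. Put $a=\lambda\cdot x$ and $b=\lambda\cdot y$. We claim that
$$G_j:=\prod_{l=0}^{j-1}(\partial_y-lb)F=(-1)^je^{j\lambda\cdot z}\prod_{l=0}^{j-1}(\partial_x+la)F.$$
This follows by induction from the hypothesis and the operator identities $(\partial_y-jb)e^{j\lambda\cdot z}=e^{j\lambda\cdot z}\partial_y$ and $\partial_xe^{\lambda\cdot z}=e^{\lambda\cdot z}(\partial_x+a)$.

By Cauchy's estimate and (A.2), both $|\partial_x^qF(z)|$ and $|\partial_y^qF(z)|$ are at most $Cq!\,e^{|z|^2}$. Expanding the two products and taking the better bound gives, for $j\ge1$,
$$\log|G_j(z)|\le j\log(Cj)+|z|^2+j\min(0,\operatorname{Re}\lambda\cdot z).$$
Choose $\xi$ with $\lambda\cdot\xi=1$. The sub-mean inequality on the circle $z+\varrho e^{i\vartheta}\xi$ yields
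$$\log|G_j(z)|\le j\log(Cj)+|z|^2+\varrho^2|\xi|^2+j|\lambda\cdot z|-j\varrho/\pi.$$
With $\varrho=j/(2\pi|\xi|^2)$, we obtain
$$|G_j(z)|\le Ce^{-cj^2}\quad\text{locally uniformly in }z.\tag{A.4}$$

Let $\omega(t)=(e^{bt}-1)/b$, with $\omega(t)=t$ if $b=0$. Near $t=0$ we have $\partial_t=(1+b\omega)\partial_\omega$, so $\prod_{l<j}(\partial_t-lb)=(1+b\omega)^j\partial_\omega^j$. Taylor expansion in $\omega$ therefore gives
$$F(z+ty)=\Phi_z(\omega(t)),\qquad\Phi_z(\omega)=\sum_{j\ge0}G_j(z)\,\omega^j/j!.\tag{A.5}$$
By (A.4), $\Phi_z$ is entire, so (A.5) holds for all $t\in\mathbb C$.

*Case $b\ne0$.* Then $p=2\pi iy/b$ is a period of $F$. By (A.2), so are $\bar p$ and $p-\bar p$. For real $z$, the entire function $t\mapsto F(z+t\operatorname{Im}p)$ has period $2i$ and is bounded on horizontal strips, so it is constant. Since $F$ is reduced, $p$ is real.

For real $z$ and $t$, it follows that $\Phi_z((e^{2\pi it}-1)/b)=F(z+tp)$ is real. An entire function that is real on a circle is constant. Hence $\partial_yF\equiv0$ and $y=0$.

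*Case $b=0$.* By (A.4) and (A.5), $\log|F(z+ty)|\le C\log^2(2+|t|)$, locally uniformly in $z\in\mathbb C^d$. Conjugation gives the same bound for $\bar y$. Fix a real $z$ and put
$$m(r_1,r_2)=\log\max_{|t_1|\le r_1,\ |t_2|\le r_2}|F(z+t_1y+t_2\bar y)|.$$
By the three-circles theorem, $m$ is convex in $(\log r_1,\log r_2)$. Thus, for $r\ge2$,
$$m(r,r)\le\tfrac12m(r^2,1)+\tfrac12m(1,r^2)\le C\log^2r.$$
For $\xi\in\{\operatorname{Re}y,\operatorname{Im}y\}$, the entire function $t\mapsto F(z+t\xi)$ therefore has order zero. It is bounded on the real line, so it is constant by the Phragmén–Lindelöf and Liouville theorems. Again $y=0$. ∎

**Lemma A.2.** *Let $F$ be reduced, let $U\subset\mathbb R^d$ be an open ball, and let $X:U\to\mathbb R^d$ satisfy*
$$(X(u)-X(v))\cdot\nabla F(u+v)=0\qquad(u,v\in U).\tag{A.6}$$
*Then $X$ is constant.*

*Proof. Step 1: $X$ is entire.* Given $u_0\in\mathbb C^d$, use $(*)$ to choose $v_1,\dots,v_d\in U$ such that the $\nabla F(u_0+v_j)$ form a basis. Solve the system
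$$\xi\cdot\nabla F(u+v_j)=X(v_j)\cdot\nabla F(u+v_j),\qquad j\in[d],$$
for $\xi=\xi(u)$ by Cramer's rule. The solution is meromorphic on $\mathbb C^d$, holomorphic near $u_0$, and equal to $X$ on a dense open subset of $U$. All choices thus give the same meromorphic map, which is holomorphic everywhere. Taking $u_0\in U$ shows that it extends $X$. Now (A.6) holds on $\mathbb C^d\times\mathbb C^d$.

*Step 2: $X$ is a polynomial.* Let $\mathfrak g$ be the complex vector space of pairs $(V,Y)$ of entire vector fields with
$$(V(u)+Y(v))\cdot\nabla F(u+v)\equiv0.$$
It contains $(X,-X)$. Choose $v_1,\dots,v_d$ such that the $\nabla F(v_j)$ form a basis. If all $Y(v_j)=0$, then $V$ vanishes near $0$, so $V\equiv0$, and then $Y\equiv0$ because $F$ is reduced. Hence $\dim\mathfrak g\le d^2$.

The commuting operators $(V,Y)\mapsto(\partial_iV,-\partial_iY)$ preserve $\mathfrak g$, as one sees by applying $\partial_{u_i}-\partial_{v_i}$. If one of them is not nilpotent, they have a common eigenvector with joint eigenvalue $\lambda\ne0$. It has the form $(e^{\lambda\cdot u}x,\ e^{-\lambda\cdot v}y)$ with $(x,y)\ne0$. Then $\partial_yF=-e^{\lambda\cdot z}\partial_xF$, contradicting Lemma A.1. So all are nilpotent, and $X$ is a real polynomial.

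*Step 3: $X$ has degree zero.* Suppose its degree is $q\ge1$, and write $X_j$ for its homogeneous parts. We have $(X(u)-X(z-u))\cdot\nabla F(z)=0$ for all $u,z$. If $q$ is odd, the terms of degree $q$ in $u$ give $X_q(u)\cdot\nabla F\equiv0$, a contradiction. So $q$ is even, and the terms of degree $q-1$ give
$$\big(DX_q(u)z+2X_{q-1}(u)\big)\cdot\nabla F(z)=0.$$
For fixed real $u$, the flow of this affine vector field in $z$ preserves $F$. Its linear parts $\exp(tDX_q(u))$ therefore preserve the function $\xi\mapsto\sup_{z\in\mathbb R^d}|\partial_\xi F(z)|$. This function is a norm, by (A.1) and reducedness.

The linear isometry group of a norm is compact, so it preserves an inner product. For that inner product, every $DX_q(u)$ is skew-symmetric. The tensor $\langle D^2X_q(u)[\xi_1,\xi_2],\xi_3\rangle$ is then symmetric in its first two arguments and skew in its last two, so it vanishes. This contradicts $q\ge2$. ∎

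**Proposition A.3.** *Let $F,\widetilde F$ be smoothings on $\mathbb R^d,\mathbb R^{\tilde d}$, and put $H(u,\tilde u)=F(u)-\widetilde F(\tilde u)$. Let $\Gamma$ be compact with both projections of positive measure, and put*
$$\Gamma^*=\{q:H(p+q)=0\text{ for all }p\in\Gamma\}.$$
*If $\Gamma\cup\{0\}\subseteq\Gamma^*$, then $H$ vanishes on all finite sums of elements of $\Gamma^*$.*

*Proof.* If one function is constant, analyticity makes the other the same constant. Otherwise, project out each function's subspace of invariant directions. The resulting functions are again smoothings, by averaging $g$ over the discarded Gaussian coordinates. Positive measure survives by Fubini's theorem. So we may assume both functions are reduced.

Fix $(u_0,\tilde u_0)\in\Gamma$. By $(*)$, there are $\tilde d$ points $(v_j,\tilde v_j)\in\Gamma$ such that $\tilde u\mapsto(\widetilde F(\tilde u+\tilde v_j))_j$ is an analytic diffeomorphism near $\tilde u_0$. On $\Gamma$ this vector equals $(F(u+v_j))_j$. Thus, near $(u_0,\tilde u_0)$, points of $\Gamma$ satisfy $\tilde u=\gamma(u)$ for an analytic map $\gamma$. Symmetrically, they satisfy $u=\tilde\gamma(\tilde u)$.

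Finitely many such neighborhoods cover $\Gamma$. For one of them, the corresponding piece of $\Gamma$ has a first projection $E$ of positive measure. On a small ball $U$ around a density point of $E$, analyticity gives
$$\tilde\gamma\circ\gamma=\mathrm{id},\qquad F(u+v)=\widetilde F(\gamma(u)+\gamma(v)).$$
So $D\gamma$ is injective and $d\le\tilde d$. By symmetry $d=\tilde d$, and $D\gamma$ is invertible.

Differentiating the second identity in $u$ and in $v$ shows that $X(u)=D\gamma(u)^{-1}\xi$ satisfies (A.6) for every $\xi\in\mathbb R^d$. By Lemma A.2, $\gamma(u)=Ju+b$ with $J$ invertible. Hence $F(z)=\widetilde F(Jz+2b)$ everywhere.

For $(v,\tilde v)\in\Gamma^*$, we obtain
$$\widetilde F(Ju+Jv+2b)=\widetilde F(Ju+b+\tilde v),$$
first for $u\in E\cap U$ and then for all $u$. So $\tilde v-Jv-b$ lies in the group $\Pi$ of periods of $\widetilde F$. Since $0\in\Gamma^*$, we have $b\in\Pi$. Therefore $F=\widetilde F\circ J$, and $\Gamma^*$ lies in the group $\{(v,\tilde v):\tilde v-Jv\in\Pi\}$, on which $H$ vanishes. ∎

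Applying Prop. A.3 to $\int\psi\,dQ$ and $\int\psi\,d\widetilde Q$, for each bounded measurable $\psi$, proves Thm. 4.4. ∎

### A.3 Proofs of Prop. 4.7 and Thm. 4.8

*Proof of Prop. 4.7.* The sets $\{p>1\}$ with $\deg p\le N$ have VC dimension at most $V=\binom{N+d}d$. By the net theorem [18], with probability at least $1-\delta$, a sample of size at least $C(V+\log(1/\delta))$ meets every such set of $\mu$-measure above $1/4$.

On that event, if $|p|\le1$ on the sample, then $E=\{|p|\le1\}\cap\mathbb B_R$ has $\mu(E)\ge1/2$. So $\operatorname{vol}E\ge\operatorname{vol}\mathbb B_R/(2\Lambda)$. The claim follows from the Remez-type inequality of [19], valid for every $E\subseteq\mathbb B_R$ of positive volume:
$$\sup_{\mathbb B_R}|p|\le\big(4d\operatorname{vol}\mathbb B_R/\operatorname{vol}E\big)^N\sup_E|p|.\qquad∎$$

*Proof of Thm. 4.8.* Put $\tau=R^{N+1}/\sqrt{(N+1)!}$ and $\zeta=\eta+\tau$. Identify a coefficient vector $\alpha$ on a panel with the measure $\sum_a\alpha_a\delta_{w_a}$. For a finitely supported signed measure $\nu$, let $\|\nu\|_1$ be its total variation norm and put
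$$Q_\nu(v)=\int Q(u+v)\,\nu(du),\qquad[\nu]=\sup_{|v|\le sR}\|Q_\nu(v)\|.$$

*Step 1: two consequences of diversity.* Fix a panel $I$ and $|u|\le sR$. Chebyshev's bound for polynomial growth, on the line through $0$ and $u$, gives
$$|p(u)|\le L(2s)^N\max_{a\in I}|p(w_a)|\qquad(\deg p\le N).$$
By Hahn–Banach, there is $\alpha\in\mathbb R^I$ with $\|\alpha\|_1\le L(2s)^N$ such that $p(u)=\sum_a\alpha_ap(w_a)$ for all these $p$. Apply this to the Taylor polynomial at $0$ of $F=g*\varphi$, and bound the remainders by (A.1):
$$\Big|F(u)-\sum_a\alpha_aF(w_a)\Big|\le(s^{N+1}+\|\alpha\|_1)\,\tau\|g\|_\infty\le M\tau\|g\|_\infty.$$
Using this for translates of $g$, and for their linear combinations, gives two facts.

- **(a)** For $|u|\le sR$, there is $\alpha\in\mathbb R^I$ with $\|\alpha\|_1\le M$ and $\|Q_{\delta_u-\alpha}(v)\|\le M\tau$ for all $v\in\mathbb R^d$.
- **(b)** Every $\nu$ satisfies $[\nu]\le M\max_{a\in I}\|Q_\nu(w_a)\|+M\tau\|\nu\|_1$.

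*Step 2: the first program.* Replacing $\bar P$ by $P$ changes its objective by at most $2M\eta$. By (a), the minimizer $\beta^k$ therefore has population objective at most $M\tau+4M\eta\le4M\zeta$. By (b),
$$[\delta_{w_k}-\beta^k]\le6M^2\zeta.\tag{A.7}$$

*Step 3: the second program.* Its population residuals are $Q_{\rho_j}(w_t)$, where
$$\rho_0=\delta_0-\alpha^0,\qquad\rho_j=\alpha^{j-1}*\beta^{k_j}-\alpha^j.$$
We have $\|\rho_j\|_1\le2M^2$, and replacing $\bar P$ by $P$ changes the objective by at most $2M^2\eta$.

Let $u_j=w_{k_1}+\dots+w_{k_j}$, and let $\alpha_\circ^j\in\mathbb R^A$ approximate $\delta_{u_j}$ as in (a). For this feasible choice, the zeroth residual has norm at most $M\tau$. For $j\ge1$, the measure $\rho_j$ equals
$$(\alpha_\circ^{j-1}-\delta_{u_{j-1}})*\beta^{k_j}+\delta_{u_{j-1}}*(\beta^{k_j}-\delta_{w_{k_j}})+(\delta_{u_j}-\alpha_\circ^j).$$
Since $|u_{j-1}+w_t|\le sR$, its residual has norm at most $M^2\tau+6M^2\zeta+M\tau\le8M^2\zeta$. The actual minimizer thus has population objective at most $12M^2\zeta$. By (b), it satisfies $[\rho_j]\le14M^3\zeta$ for all $j$.

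*Step 4: telescoping.* We have
$$\delta_{u_\ell}-\alpha^\ell=\rho_0*\delta_{u_\ell}+\sum_{j=1}^\ell\Big(\alpha^{j-1}*(\delta_{w_{k_j}}-\beta^{k_j})+\rho_j\Big)*\delta_{u_\ell-u_j}.$$
The shifts $u_\ell$, $u_\ell-u_j$, and $w_a+u_\ell-u_j$ with $j\ge1$ all lie in $\mathbb B_{sR}$. By (A.7) and Step 3,
$$\Big\|P_S-\sum_a\alpha_a^\ell P_a\Big\|\le(14+20\ell)M^3\zeta.$$
Replacing $P_a$ by $\bar P_a$ adds at most $M\eta$. ∎

### A.4 Upper bounds in Thm. 4.1 and Prop. 4.3

**Singles.** Constant and linear Taylor terms cancel in $F(w_S)-F(0)-\sum_{k\in S}(F(w_k)-F(0))$. By (A.1), the remainder is at most $(s^2+s)R^2/\sqrt2\le s^2R^2$. The sampling term follows from (A.3).

**Pairs.** Choose $m\le K$ with $m\to\infty$ and $mK\log K/n\to0$. Let $\mathcal D_m$ consist of the control, all singles, and all pairs that meet $[m]$.

Let $\mathcal M_m$ be the class of models with effects in $\mathbb B_R$ for which the empirical law of $w_1,\dots,w_m$ lies within 1-Wasserstein distance $o_m$ of $\mathcal P$. Empirical measures on a compact set converge uniformly over the underlying law. So we may let $o_m\to0$ slowly enough that the true model lies in $\mathcal M_m$ with probability tending to one, uniformly in $\mu$.

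Predict with a model in $\mathcal M_m$ whose largest distance to the $\bar P_S$, $S\in\mathcal D_m$, is within $1/n$ of the infimum. It can be chosen measurably because the kernel's Hilbert space is separable. By (A.3), it suffices to prove the following claim: if two sequences of models in $\mathcal M_m$ agree within $o(1)$ on $\mathcal D_m$ as $m\to\infty$, then they agree within $o(1)$ uniformly over $|S|\le s$.

Suppose not. Choose witnessing sets $S_m$ and functions $\psi_m\in\Psi$, with associated smoothings $F_m,\widetilde F_m$. Along a subsequence:

- $F_m$ and $\widetilde F_m$ converge locally uniformly to smoothings $F$ and $\widetilde F$, by weak-* compactness in $L^\infty$ and (A.1).
- The empirical law of $(w_a,\tilde w_a)$, $a\in[m]$, converges weakly to some $\pi$. Both marginals lie in the weakly closed set $\mathcal P$.
- $|S_m|=\ell$ is constant, and the points $(w_k,\tilde w_k)$, $k\in S_m$, converge to $q_1,\dots,q_\ell$.

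Let $H$ be as in Prop. A.3, and put $q_0=0$. Pairs with a repeated index have vanishing weight, so agreement on $\mathcal D_m$ implies
$$\iint|H(p+q)|\,\pi(dp)\pi(dq)=0,\qquad\int|H(p+q_i)|\,\pi(dp)=0\quad(0\le i\le\ell).$$
By continuity, Prop. A.3 applies to $\Gamma=\operatorname{supp}\pi$, and all $q_i\in\Gamma^*$. Thus $H(q_1+\dots+q_\ell)=0$, contradicting the choice of $S_m$ and $\psi_m$.

**Triples.** Let $N$ be the smallest integer with $\tau\le n^{-1/2}$, so that $N\sim\log n/\log\log n$. Take panels of size $m=\lceil C(\binom{N+d}d+\log n)\rceil$. For large $n$, we have $3m\le(\log n)^d\le K$ and $|\mathcal D|\le CK(\log n)^{2d}$. If $|\mathcal D|>n$, the claimed bound is trivial.

Otherwise, use $M=(8d\Lambda)^N(2s)^{N+1}=e^{O(N)}$. By Prop. 4.7, all panels are diverse except with probability $3/n$, and the error never exceeds $M+1$. Thm. 4.8 and (A.3) give the upper bound in (iii). ∎

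### A.5 Lower bounds in Thm. 4.1 and Prop. 4.3

Choose a nonconstant $\psi\in\Psi$ and distributions $\nu_0,\nu_1$ with Lebesgue densities and different $\psi$-means. Let $|g|\le1/2$, with $g$ continuous off a closed null set. Consider the stochastic decoder
$$\kappa_g(z)=\tfrac{1+g(z)}2\,\nu_1+\tfrac{1-g(z)}2\,\nu_0.$$
Then $P_S$ is the mixture with weight $(1+F(w_S))/2\in[1/4,3/4]$ on $\nu_1$, where $F=g*\varphi$.

Fix a screen and an estimator. For $W=(w_k)_k$, let $\mathcal L(g,W)$ be the expected largest error in predicting $\int\psi\,dP_S$ over $|S|\le s$, after clipping predictions to $[-1,1]$.

For two models $(g,W)$ and $(\tilde g,\widetilde W)$, put $\Delta_S=|F(w_S)-\widetilde F(\tilde w_S)|$. Data processing and the Bernoulli $\chi^2$ bound give $\mathrm{KL}(P_S,\widetilde P_S)\le\frac43\Delta_S^2$. The chain rule, Pinsker's inequality, and Le Cam's two-point bound yield
$$\mathcal L(g,W)+\mathcal L(\tilde g,\widetilde W)\ge c\,\Big(\max_{|S|\le s}\Delta_S\Big)\Big(1-\sqrt{\textstyle\mathbb E_{g,W}\sum_i\Delta_{S_i}^2}\Big)_+.\tag{A.8}$$

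The next lemma transfers such bounds to invertible decoders. It adapts the random-labelling device of no-free-lunch arguments [20, Ch. 7].

**Lemma A.4.** *For every $g$ as above and $\mu\in\mathcal P$, the supremum of the risk over deterministic $C^\infty$ embeddings is at least $\mathbb E_W\mathcal L(g,W)$.*

*Proof.* Fix $\eta>0$. By Vitali's covering theorem, there are finitely many disjoint closed balls $C_j\subset\mathbb R^d$, with centers $z_j$, such that:

- each has radius at most one and volume at most $\eta$;
- $g$ oscillates by at most $\eta$ on each;
- their union has $\mathcal N(u,I)$-mass at least $1-\eta$ for all $|u|\le KR$.

Draw independent $Y_j\sim\kappa_g(z_j)$. Choose $t>0$ so small that the closed balls of radius $t$ about the $Y_j$ are disjoint with probability at least $1-\eta$. Require also that translations of length at most $t$ change $\nu_0,\nu_1$ by at most $\eta$ in total variation. Viewing $\mathbb R^d\subseteq\mathbb R^D$, put $f_Y(z)=Y_j+t(z-z_j)$ on $C_j$, and $f_Y=0$ elsewhere.

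On the disjointness event, some $C^\infty$ embedding agrees with $f_Y$ on $\bigcup_jC_j$. To see this, take the disjoint $D$-dimensional balls with the same centers and radii as the $C_j$. Shrink them, move them without collisions to the $Y_j$ (possible since $D\ge2$), and rescale. Extend this isotopy to $\mathbb R^D$ and restrict the final diffeomorphism to $\mathbb R^d$. The expected clipped errors under this embedding and under $f_Y$ differ by $O(n\eta)$.

Now fix $W$ and run the screen with the random decoder $f_Y$. At each step, except with probability $n\eta$, the latent state falls in a ball not visited before. Its $Y_j$ is then independent of the past, so the observation has conditional law within $2\eta$ of $\kappa_g$ at that state. The laws of the whole data set under $f_Y$ and $\kappa_g$ thus differ by at most $n(n+2)\eta$.

Under $f_Y$, each target $\int\psi\,dP_S$ is a constant plus independent terms bounded by the Gaussian masses $p_j\le\eta$ of the balls. Its variance is at most $\sum_jp_j^2\le\eta$, and its mean is within $6\eta$ of the target under $\kappa_g$. There are finitely many targets. Average over $Y$ and $W$, and let $\eta\to0$. ∎

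It remains to choose models in (A.8). Let $\mu_0$ be uniform on $\mathbb B_{\rho R}$, where $\Lambda^{-1/d}<\rho<1$. By change of variables, there is $c_0=c_0(d,\Lambda)>0$ such that $\gamma_\#\mu_0\in\mathcal P$ whenever $\gamma(0)=0$ and $\|D\gamma-I\|_{\rm op}\le c_0$ on that ball. For singles and pairs, we take $w_k\sim\mu_0$ and $\tilde w_k=\gamma(w_k)$, and average (A.8) over $W$.

**Singles.** Put $q(t)=\sin t+1-\cos t$, and let $\chi=q^{-1}\circ\sin$ near zero. Then $\chi(0)=0$ and $\chi'(0)=1$. Let $a=c_1/\max(R,1)$ with $c_1=c_1(d,\Lambda)\le1$ small, and set
$$F(u)=\tfrac1{10}\sin(au_1),\qquad\widetilde F(u)=\tfrac1{10}q(au_1),\qquad\gamma(u)=(\chi(au_1)/a,u_2,\dots,u_d).$$
Smoothing multiplies frequency $a$ by $e^{-a^2/2}$, so both functions are smoothings of continuous functions bounded by $1/2$. For small $c_1$, the map $\gamma$ is admissible. Also $\Delta_S=0$ for $|S|\le1$.

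The function $q(\chi(t)+\chi(t'))-\sin(t+t')$ vanishes on both axes and has mixed derivative one at the origin. So its modulus is at least $|tt'|/2$ nearby, and $\mathbb E\Delta_{\{1,2\}}\ge c\min(R^2,1)$. This proves (i) and completes Prop. 4.3.

**Pairs.** Use Ex. 4.5 with $\sigma^2=8\log n$. Its map $\gamma$ is admissible for large $n$. Let $H$ be $\sin\theta$ or $\sin\tilde\theta$. For $|z|\le2\sigma$ and $|y|\le\sigma$, the gradients of both phases at $z+iy$ are bounded independently of $\sigma$. Hence $|H(z+iy)|\le e^{C|y|}$ there. With $Y\sim\mathcal N(0,I_d)$, define
$$g_H(z)=\mathbf 1\{|z|\le2\sigma\}\ \mathbb E\big[H(z+iY)\,\mathbf 1\{|Y|\le\sigma\}\big].$$
This function is real, continuous off a sphere, and bounded by a constant $C_1$ independent of $\sigma$.

Let $Z\sim\mathcal N(0,I_d)$ be independent of $Y$, and let $E=\{|Z|^2+|Y|^2\le\sigma^2\}$. Both $E$ and the law of $Z+iY$ are invariant under multiplication by $e^{i\vartheta}$. By the mean value property,
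$$\mathbb E[H(u+Z+iY)\mathbf 1_E]=H(u)\,\mathbb P(E).$$
For $|u|\le\sigma$, both cutoffs in $g_H(u+Z)$ equal one on $E$. Therefore
$$|g_H*\varphi(u)-H(u)|\le2\,\mathbb E[e^{C|Y|}\mathbf 1_{E^c}]\le Ce^{-\sigma^2/4}=Cn^{-2}.$$

Take $g,\tilde g$ to be the two functions $g_H/(2C_1)$. By (4.1), $\Delta_S\le Cn^{-2}$ for $|S|\le2$. With probability bounded below, $w_1,w_2,w_3$ have norm at most $1/10$ and first coordinates at least $c$. On that event, (4.1) gives $\Delta_{\{1,2,3\}}\ge c/\sigma^2$ for large $n$. This proves the lower bound in (ii).

**Triples.** Let $\mu$ be uniform on $\mathbb B_R$, and take $\widetilde W=W$, $\widetilde F=0$, and $F(u)=\frac14\sin^N(u_1/N)$. The frequencies of $F$ lie in $[-1,1]$ and its Fourier coefficients have absolute sum $1/4$. So it is the smoothing of a continuous function bounded by $e^{1/2}/4<1/2$.

Let $N$ be minimal with $(3R/N)^N\le n^{-1/2}$. Then $N\asymp\log n/\log\log n$, and minimality gives $(3R/N)^N\ge cn^{-1/2}/N$. Every screen of order three has $\sum_i\Delta_{S_i}^2\le1/16$. With probability bounded below, $w_1,\dots,w_4$ all have first coordinate at least $7R/8$. For large $n$, this gives
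$$\Delta_{\{1,2,3,4\}}\ge\tfrac14(3.3R/N)^N\ge c\,1.1^N\,n^{-1/2}/N,$$
which proves the last bound in (iii).

**Dependence on $K$.** Keep $\mu$ uniform on $\mathbb B_R$, and use $F=\widetilde F=\frac1{10}\sin(au_1)$ with $a=1/\max(R,1)$. Averaged over $W$, some perturbation $k$ is applied to at most $rn/K$ cells in expectation. Let $\widetilde W$ move $w_k$ by $\delta$ in its first coordinate. Then $\mathbb E\sum_i\Delta_{S_i}^2\le\delta^2rn/K$.

For small $\delta$, the event $\{\tilde w_k\in\mathbb B_R\}$ has probability at least $1/2$. On it, $\Delta_{\{k\}}\ge c\delta$, and the law of $\widetilde W$ restricted to it is bounded above by the law of $W$. Integrating (A.8) over this event gives
$$2\,\mathbb E_W\mathcal L(g,W)\ge c\delta\big(\tfrac12-\delta\sqrt{rn/K}\big).$$
Taking $\delta$ to be a small multiple of $\sqrt{K/(rn)}$ completes the proof of Thm. 4.1. ∎
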